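\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Critical Sampling Rate for\\ Inverse Problems on Learned Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pullback geometry represents a $k$-dimensional data manifold in $\R^d$ by a learned diffeomorphism that can be evaluated in both directions. We determine when this representation permits efficient recovery of a signal from $m$ Gaussian measurements. The answer depends on the distortion $\kappa$, the product of the Lipschitz constants of the diffeomorphism and its inverse. For $k\ll d$, the smallest sampling rate $\rho^*=m/d$ at which polynomially many evaluations suffice satisfies
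\[
\rho^*\asymp e^{-\pi/\log\kappa}\qquad\text{and}\qquad 1-\rho^*\asymp\kappa^{-2}
\]
for every $\kappa>1$, with absolute constants. No curvature bound is assumed. Near isometry, the rate is attained by descent along a finite-difference vector field, which converges linearly even when the objective has spurious local minima. Below our lower bounds, the measurements still determine the signal, but in the worst case no efficient algorithm improves on the pseudo-inverse. Unless $\mathsf{NP}=\mathsf{RP}$, this remains true for algorithms that may read the code of the diffeomorphism. When $\kappa$ varies with the dimensions, the cost jumps from dimension-free to $\exp(k^{\Omega(1)})$ exactly at $\log\kappa\cdot\log\min\{k,d/m\}=\pi$.
\end{abstract}

\section{Introduction}

A main reason for learning a data manifold is to use it as a prior. If an unknown signal $x^*\in\R^d$ lies on a manifold $\M$ of dimension $k\ll d$, one hopes to find it from $m\ll d$ measurements $b=Ax^*$ by solving
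\begin{equation}\label{eq:problem}
\inf_{x\in\M} f(x),\qquad f(x):=\tfrac12\|Ax-b\|^2 .
\end{equation}
For Gaussian $A$, about $k$ measurements identify the signal, up to logarithmic factors \cite{bora}. The difficulty is computational, since \eqref{eq:problem} is not convex.

Learned pullback geometry \cite{pullback,score,needell} appears well suited to this difficulty. It describes $\M$ as the preimage of a linear subspace under a diffeomorphism $\varphi$ of $\R^d$, and both $\varphi$ and $\varphi^{-1}$ are cheap to evaluate. Geodesics have a closed form, and the NP-hard task of inverting a generator \cite{lei} disappears. Diepeveen and Weber \cite{iso} built iso-Riemannian optimization on this structure. They proved linear convergence for iso-smooth objectives that are strongly iso-g-convex or satisfy a Polyak--\L ojasiewicz (PL) inequality. For compressed sensing, they concluded that recovery is efficient provided a geometric correction term does not outweigh the restricted isometry of $A$ \cite[Section~3.3]{iso}.

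That proviso involves second derivatives of $\varphi$ together with the data $b$, and its authors note that it is hard to check on a learned manifold. When it fails, one does not know whether the method or the problem is at fault. Meanwhile, training aims to control a first-order quantity, namely how far $\varphi$ is from an isometry, and this has to be traded against expressivity \cite{score,needell}. We therefore ask:
\begin{center}
\emph{Given only the distortion of the learned geometry,\\ how many measurements does an efficient algorithm need?}
\end{center}

\subsection{Contributions}

Let $\kappa$ bound the product of the Lipschitz constants of $\varphi$ and $\varphi^{-1}$. Let $\rho^*(\kappa)$ be the smallest rate $m/d$ that allows efficient recovery when $k\ll d$ (Definition~\ref{def:rate}). Our main result, Theorem~\ref{thm:main}, states that for an absolute constant $C$ and all $\kappa>1$,
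\begin{equation}\label{eq:main}
e^{-\pi/\log\kappa}\le\rho^*(\kappa)\le Ce^{-\pi/\log\kappa}
\qquad\text{and}\qquad
\kappa^{-2}\le 1-\rho^*(\kappa)\le C\kappa^{-2}.
\end{equation}
So any fixed distortion forces the number of measurements to scale with the ambient dimension. The required fraction is nevertheless extremely small near isometry.

The closest earlier guarantees that we know of rest on contraction arguments \cite{pnp}, which here require $m/d>1-\kappa^{-2}$, or on a second-derivative bound \cite{latorre}. The closest hardness results concern non-invertible networks \cite{lei} or conditional sampling \cite{whang,gupta}, and give no threshold in the distortion. Appendix~\ref{app:related} compares these works with ours and credits the ideas that we borrow.

\paragraph{Recovery from a vector field perspective}
We introduce two search directions that probe the geometry at a distance from the current iterate. The first is a central difference of $\varphi$ along $\nabla f$. It converges linearly once $m\gtrsim e^{-\pi/\log\kappa}d$. The second uses the tangent space at a random point. It needs only $O_\kappa(k)$ measurements, at the price of $\exp(O(e^{-\pi/\log\kappa}k))$ iterations. Both are stable under noise and model error.

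\paragraph{Hardness from a complexity perspective}
We show that this rate and this exponent are both optimal up to absolute constants, and that plain contraction is optimal in the same sense for large $\kappa$. The lower bounds apply to every algorithm that uses $\varphi$, $\varphi^{-1}$, their derivatives, or any of the Riemannian and iso-Riemannian manifold mappings. We then convert the bounds on the rate into NP-hardness results without loss.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:lower} presents the lower bounds and combines the two sides. Section~\ref{sec:concl} discusses what is left open. All proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

Norms and inner products are Euclidean, and $P_F$ is the orthogonal projection onto a subspace $F$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless a subscript says otherwise.

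\subsection{Learned data manifolds}

\paragraph{Pullback geometry}
Let $\varphi$ be a smooth diffeomorphism of $\R^d$ and write $\psi:=\varphi^{-1}$. The pullback of the Euclidean metric has the manifold mappings \cite{pullback}
\[
\exp_x(\Xi)=\psi(\varphi(x)+D\varphi(x)\Xi),\qquad
\log_x(y)=D\psi(\varphi(x))\,(\varphi(y)-\varphi(x)).
\]
Their iso-Riemannian versions arise from parametrizing geodesics by Euclidean arc length \cite{needell}. A learned data manifold is the exponential image of a $k$-dimensional subspace of one tangent space \cite[Section~2.2]{iso}. After rigid motions we may assume that
\[
\varphi(0)=0,\qquad \M=\psi(V),\qquad V:=\R^k\times\{0\},\qquad 1\le k<d .
\]
We write $\Pi:=P_V$ and $\Pi^\perp:=I-\Pi$.

\paragraph{Distortion}
We say that $\varphi$ has \emph{distortion at most $\kappa$} if $\varphi$ and $\psi$ have Lipschitz bounds whose product is at most $\kappa$. These bounds are known to the algorithm. Multiplying $\varphi$ by a constant changes neither $\M$ nor the manifold mappings. In Section~\ref{sec:upper} and Appendix~\ref{app:upper} we therefore take both maps to be $\sqrt\kappa$-Lipschitz. Throughout,
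\[
\eps:=\log\kappa>0 .
\]

\subsection{Inverse problems and their cost}

An \emph{instance} consists of a diffeomorphism of distortion at most $\kappa$ and a signal $x^*\in\M$ with $\|x^*\|\le1$. We put $z^*:=\varphi(x^*)\in V$. The matrix $A\in\R^{m\times d}$, with $m\le d$, has independent $N(0,1/m)$ entries and is drawn after the instance is fixed. An algorithm receives $A$ and $b=Ax^*$, and may be randomized.

A \emph{query} specifies a line in $\R^d$ and returns $\varphi$, $\psi$ and all their derivatives along it. Each manifold mapping, including the iso-exponential and the iso-logarithm, costs $O(1)$ queries. This generous model only strengthens the lower bounds. Our algorithms use just point values and vector--Jacobian products, with polynomially many arithmetic operations per query.

\begin{definition}[Critical sampling rate]\label{def:rate}
A rate $\rho\in(0,1)$ is \emph{feasible} for $\kappa$ if there are a number $\nu>0$ and an algorithm with $\operatorname{poly}(d)$ queries that has the following property. For all large $d$, all $k\le\nu d$ and $m=\lceil\rho d\rceil$, on every instance, it returns $\hat x$ with $\|\hat x-x^*\|\le1/d$ with probability at least $2/3$. The \emph{critical sampling rate} $\rho^*(\kappa)$ is the infimum of the feasible rates.
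\end{definition}

\section{Recovery from a vector field perspective}\label{sec:upper}

We start with a baseline. The autoencoder $\psi\circ\Pi\circ\varphi$ is a $\kappa$-Lipschitz retraction onto $\M$. Alternating it with the projection onto $\{Ax=b\}$ gives a contraction of the kind familiar from plug-and-play methods \cite{pnp}.

\begin{proposition}[Recovery by contraction]\label{prop:contraction}
Let $\tau,\delta\in(0,1)$. Assume that $q:=\kappa(\sqrt{1-m/d}+\tau)<1$ and $d\ge C\tau^{-3}(k+\log\log(4/\delta))$.

Then, with probability at least $1-e^{-c\tau^2d}$, the iterates
\[
x^{(j+1)}=\psi\bigl(\Pi\varphi(x^{(j)}+A^\dagger(b-Ax^{(j)}))\bigr),\qquad x^{(0)}=0,
\]
satisfy $\|x^{(j)}-x^*\|\le\max\{q^j,\delta\}$ for all $j$.
\end{proposition}

Near isometry, this requires $m/d\approx2\eps$. The remainder of the section lowers the requirement to $O(e^{-\pi/\eps})$.

\subsection{Rotation of secants}

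Small distortion does not keep $D\varphi$ near any fixed matrix, because $\varphi$ may rotate a little at every scale. The following estimate limits the accumulated rotation. Its leading constant is that of the planar logarithmic spiral \cite{john,gm}. We need it in arbitrary dimension and with additive error $O(\eps)$, since a larger error would cost more than a constant factor in \eqref{eq:main}.

\begin{lemma}[Rotation across scales]\label{lem:rotation}
There is an absolute $\eps_0>0$ such that the following holds for $\eps\le\eps_0$. Let $\chi\in\{\varphi,\psi\}$, $h\ne0$, $\|q-p\|\le20\|h\|$ and $e^{-2/\eps}\le t\le20$.

Then,
\[
\angle\bigl(\chi(q+th)-\chi(q),\ \chi(p+h)-\chi(p)\bigr)\le\eps\max\{\log(1/t),0\}+C\eps .
\]
\end{lemma}

Thus a short secant stays positively correlated with a long one down to the relative scale $t\asymp e^{-\pi/(2\eps)}$.

\subsection{Finding signals on learned data manifolds}

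Let $x=\psi(z)\in\M$ be the current iterate. We cannot take secants in the unknown direction $x^*-x$. However, $-\nabla f(x)$ is approximately $x^*-x$ plus Gaussian noise that is $\sqrt{d/m}$ times larger. A step along it therefore contains a secant in the right direction at relative scale $\sqrt{m/d}$. In the same way, a random step in $V$ contains one at relative scale $1/\sqrt k$.

To use these observations, we fix a margin $\alpha\in(0,1]$ and set $\rho_\alpha:=e^{-(\pi-\alpha)/\eps}$.

\begin{definition}[Search directions]
The \emph{secant direction} and the \emph{transported direction} at $x=\psi(z)$, at scale $r>0$, are
\begin{align}
\xi&:=\frac1{2t}\,\Pi\bigl[\varphi(x-t\nabla f(x))-\varphi(x+t\nabla f(x))\bigr],& t&:=\sqrt{\rho_\alpha},\tag{S}\label{eq:S}\\
\xi&:=-\Pi\,D\psi\bigl(z+rg/\sqrt k\bigr)^{\!\top}\nabla f(x),& g&\sim N(0,I_V).\tag{T}\label{eq:T}
\end{align}
\end{definition}

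Both are latent coordinates of tangent vectors $D\psi(z)\xi\in T_x\M$. In \eqref{eq:S}, this vector is the Riemannian projection onto $T_x\M$ of a central difference of $\log_x$. The symmetric difference cancels the bias caused by the noise in $\nabla f$. In \eqref{eq:T}, we linearize $f$ at $x$, take the negative Riemannian gradient of the linearization at a random point of $\M$, and parallel transport it to $x$.

Algorithm~\ref{alg} tests each direction with a long step and then moves by a short one. It uses $a:=\alpha/200$ and $\tau:=c_1\alpha^2$, where $c_1$ is a small absolute constant. We write $[\,\cdot\,]_r$ for rounding to the lattice $\Lambda_r:=\tau rk^{-1/2}\mathbb Z^k\subset V$. Rounding is what allows us to reuse the same matrix $A$ in every iteration.

\begin{algorithm}[h]
\caption{Descent along secant or transported directions}\label{alg}
\begin{algorithmic}
\REQUIRE $A$, $b$, margin $\alpha$, tolerance $\delta\in(0,1)$
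\STATE $z\gets0$, \ $r\gets2$
\WHILE{$r>\delta/2$}
\IF{$\|A\psi(z)-b\|<r/4$}
\STATE $r\gets r/2$
\ELSE
\STATE compute $\xi$ by \eqref{eq:S} or \eqref{eq:T}, and set $p\gets[r\xi/\|\xi\|]_r$ \hfill($p\gets0$ if $\xi=0$)
\STATE \textbf{if} $f(\psi(z-p))-f(\psi(z+p))\ge ar^2$ \textbf{then} $z\gets z+[ap/8]_r$
\ENDIF
\ENDWHILE
\RETURN $\hat x=\psi(z)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global linear convergence]\label{thm:upper}
There are absolute constants $c_1,C_1>0$ with the following property. Assume that
\[
C_1\eps\le\alpha\le1\qquad\text{and}\qquad m\ge C_1\alpha^{-5}\bigl(k+\log\log(4/\delta)\bigr).
\]
Let $b=Ax^\natural+e$, where $x^\natural\in\R^d$ and $e\in\R^m$ are fixed and $\|x^\natural-x^*\|+\|e\|\le c_1\alpha^2\delta$.

Then, with probability at least $1-e^{-c\alpha^4m}$ over $A$, Algorithm~\ref{alg} returns $\hat x$ with $\|\hat x-x^*\|\le\delta$ using
\begin{enumerate}[label=(\roman*)]
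\item at most $C\alpha^{-2}\log(4/\delta)$ queries, if it uses \eqref{eq:S} and $m\ge\rho_\alpha d$;
\item at most $C\alpha^{-3}e^{\rho_\alpha k/2}\log(4/\delta)$ queries in expectation, if it uses \eqref{eq:T}.
\end{enumerate}
\end{theorem}

\begin{remark}
Two choices of the margin matter below. A constant $\alpha$ gives dimension-free query counts as soon as $\rho_\alpha\le\max\{m/d,1/k\}$. The choice $\alpha=C_1\eps$ gives $\rho_\alpha=e^{C_1}e^{-\pi/\eps}$.
\end{remark}

\section{Hardness from a complexity perspective}\label{sec:lower}

\subsection{Manifolds with a hidden bend}

We look for diffeomorphisms that carry a unit vector $v\in V$ to a unit vector $u\in V^\perp$, yet equal the identity wherever an algorithm is likely to look. For $\eta,\eta_0\in(0,1)$, that region is the cone
\[
\mathcal C_{u,v}:=\bigl\{x:\ |\ip xv|\le\eta_0\|\Pi x\|,\ \ |\ip xu|\le\eta\|\Pi^\perp x\|\bigr\}.
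\]
Every $x\in\mathcal C_{u,v}$ satisfies
\begin{equation}\label{eq:far}
\|x-u\|\ge\|\Pi^\perp x-u\|\ge\sqrt{1-\eta^2}.
\end{equation}

\begin{proposition}[Hidden bends]\label{prop:bend}
There is an absolute constant $C_2$ such that the following holds. Let $\kappa>1$ and $\gamma:=\sqrt\kappa-1/\sqrt\kappa$. Call $(\eta,\eta_0)$ \emph{admissible} if either
\begin{enumerate}[label=(\roman*)]
\item $\eta_0=\eta<\sech(\pi/(2\gamma))$, or
\item $1-\eta^2\ge C_2\kappa^{-2}$ and $\eta_0=\sqrt{1-\eta^2}/16$.
\end{enumerate}
Then, for admissible parameters and all unit vectors $v\in V$, $u\in V^\perp$, there is a smooth diffeomorphism $\psi_{u,v}$ of distortion at most $\kappa$ with
\[
\psi_{u,v}(v)=u,\qquad\psi_{u,v}(V)\subset V+\R u,\qquad\psi_{u,v}=\mathrm{id}\ \text{ on a neighbourhood of }\mathcal C_{u,v}.
\]
Its two Lipschitz bounds do not depend on $u,v,k,d$.
\end{proposition}

Since $\gamma=2\sinh(\eps/2)>\eps$ and $\sech s>e^{-s}$ for $s>0$, case (i) includes every $\eta$ with $\eta^2\le e^{-\pi/\eps}$.

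\begin{remark}\label{rem:rip}
These manifolds lie in a subspace of dimension $k+1$. For $m\gg k$, the matrix $A$ is nearly an isometry on that subspace. Hence the restricted isometry condition of \cite[Section~3.3]{iso} holds, and $b$ determines $x^*$ stably. The obstruction below is purely computational.
\end{remark}

\begin{remark}\label{rem:PL}
In case (i), $\M$ coincides with $V$ in a ball around the origin whose radius depends only on $\kappa$ and $\eta$. So $\frac12\|x-u\|^2$ has a strict local minimum on $\M$ at the origin, although it vanishes at $u\in\M$. By Remark~\ref{rem:rip}, a spurious local minimum persists for \eqref{eq:problem} when $m/k$ is large. Thus no distortion bound $\kappa>1$ implies iso-g-convexity or a PL inequality, and Theorem~\ref{thm:upper} covers problems to which the function-based theory of \cite{iso} does not apply.
\end{remark}

\subsection{Finding signals behind a hidden bend}

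\begin{theorem}[Query lower bound]\label{thm:lower}
Let $(\eta,\eta_0)$ be admissible for $\kappa$, and consider any algorithm that makes at most $Q$ queries.

Then, there is an instance with $\|x^*\|=1$ on which its output satisfies
\[
\Pr\Bigl(\|\hat x-x^*\|<\sqrt{1-\eta^2}\Bigr)\le(Q+1)\Bigl[e^{-\frac12(\eta_0\sqrt k-\sqrt2)_+^2}+e^{-\frac12(\eta\sqrt{d-k}-\sqrt{m+2})_+^2}\Bigr].
\]
\end{theorem}

The pseudo-inverse $A^\dagger b$ ignores the manifold and has error about $\sqrt{1-m/d}$. Taking $\eta^2$ just above $m/d$ shows that, in the admissible range, no efficient algorithm does asymptotically better.

An algorithm might also inspect the implementation of $\varphi$. By a \emph{program for $\varphi$} we mean a program that evaluates $\varphi$, $\psi$ and their Jacobians at a rational point to $j$ bits, in time polynomial in $d$, $j$ and the length of the input. It may have real parameters. These, like $A$ and $b$, are accessed through rational approximations of any requested accuracy.

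\begin{theorem}[NP-hardness at the same rates]\label{thm:np}
Let $(\eta,\eta_0)$ be admissible for $\kappa$ and let $\rho\in(0,\eta^2)$ be rational. Consider a randomized polynomial-time algorithm that receives $A$, $b$ and a program for $\varphi$. Assume that for every instance with $d=k^2$ large and $m=\lceil\rho d\rceil$, the following holds with probability at least $2/3$ over $A$: whichever program for $\varphi$ is supplied, the output satisfies $\|\hat x-x^*\|<\sqrt{1-\eta^2}$ with probability at least $2/3$.

Then, $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\begin{remark}
In the reduction, the map $\varphi$ and the signal are independent of $A$, but the program that evaluates $\varphi$ is not. This is why the hypothesis quantifies over programs. The guarantees of Section~\ref{sec:upper} have this form, because they do not depend on how $\varphi$ is implemented.
\end{remark}

\subsection{Implications for solving inverse problems}

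Combining the two perspectives answers the question from the introduction.

\begin{theorem}[The critical sampling rate]\label{thm:main}
There is an absolute constant $C$ such that, for every $\kappa>1$,
\[
e^{-\pi/\log\kappa}\le\sech^2\Bigl(\frac{\pi\sqrt\kappa}{2(\kappa-1)}\Bigr)\le\rho^*(\kappa)\le Ce^{-\pi/\log\kappa}
\qquad\text{and}\qquad
\kappa^{-2}\le1-\rho^*(\kappa)\le C\kappa^{-2}.
\]
\end{theorem}

For example, distortions $2$, $4$ and $10$ force sampling rates above $4\%$, $39\%$ and $74\%$. We can also let the distortion vary with the dimensions, which shows how close to an isometry $\varphi$ must be for recovery at vanishing sampling rates.

\begin{corollary}[Phase transition]\label{cor:phase}
Consider a sequence of problem sizes with $k\to\infty$ and $m/k\to\infty$, and put $D:=\min\{k,d/m\}$.
\begin{enumerate}[label=(\roman*)]
\item If $D\to\infty$ and $\log\kappa\cdot\log D\to\lambda<\pi$, then with probability $1-o(1)$ over $A$, any fixed accuracy $\delta$ is reached with $O_\lambda(\log(4/\delta))$ queries in expectation.
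\item If $D\to\infty$ and $\log\kappa\cdot\log D\to\lambda>\pi$, then for each $\sigma\in(0,1-\pi/\lambda)$, every algorithm with at most $\exp(k^\sigma)$ queries has error at least $1-o(1)$ on some instance, with probability $1-o(1)$.
\item If $\log\kappa\le1/C_1$ is fixed and $m\le\frac12e^{-\pi/\log\kappa}d$, then the least number $Q$ of queries that guarantees error at most $1/2$ with probability $2/3$ eventually satisfies $\log Q\asymp e^{-\pi/\log\kappa}k$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:concl}

Closed-form manifold mappings and restricted isometry do not by themselves make inverse problems on a learned manifold tractable. Their worst-case cost is set by the distortion, as quantified in \eqref{eq:main}. This attaches a precise computational benefit to regularizing a flow towards an isometry. It also gives vector fields a role in function optimization, since the directions that reach the optimal rate succeed on objectives that have no PL inequality.

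Our results concern the worst case over diffeomorphisms, global Lipschitz bounds and Gaussian measurements. They do not say that a particular trained network is hard to use. We have not determined the exact value of $\rho^*(\kappa)$, nor its analogue for structured forward operators. It would also be useful to find a trainable property of $\varphi$ that rules out hidden bends while permitting large distortion.

\appendix

\section{Related work}\label{app:related}

\paragraph{Recovery on learned data manifolds}
The measurement bound of \cite{bora} presupposes that \eqref{eq:problem} can be solved. Algorithms with guarantees assume a projection oracle \cite{shah}, random weights \cite{hand,aubin}, near-isometry together with a second-derivative bound \cite{latorre}, or iso-g-convexity and PL conditions \cite{iso}. Proposition~\ref{prop:contraction} adapts the type of argument in \cite[Theorem~1]{pnp}, and we claim no novelty for it. The direction \eqref{eq:T} is a form of randomized smoothing \cite{duchi}, applied to the Jacobian but not to the residual. The analysis of \eqref{eq:S} uses the Gaussian conditioning known from approximate message passing \cite{amp}.

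\paragraph{Hardness of recovery}
Hegde, Indyk and Schmidt \cite{his} showed that iterative hard thresholding can fail with an approximate projection, because of the noise in $A^\top b$. The same noise drives Theorem~\ref{thm:lower}, which applies to all algorithms. Conditional sampling is known to be hard for coupling flows \cite{whang} and diffusion models \cite{gupta}. Those constructions observe chosen coordinates and do not impose a distortion bound. Hiding a random direction outside a region where measure concentrates is a standard device \cite{singer}. The use of list decoding to turn such an argument into NP-hardness is due to Dobzinski and Vondr\'ak \cite{dv}.

\paragraph{Rotation of bi-Lipschitz maps}
John \cite{john} initiated the study of rotation under small strain, and sharp planar bounds appear in \cite{gm,aips}. Estimates like Lemma~\ref{lem:affine} below are well known \cite{vest}. Kalton \cite{kalton} and Matou\v skov\'a \cite{mat} showed that an $\eps$-quasi-isometry of the $n$-dimensional ball is within $O(\eps\log n)$ of an isometry, and that this is sharp. Their results suggest the scale $1/\log k$ in Corollary~\ref{cor:phase}, though not the constant or the role of $m/d$. Proposition~\ref{prop:bend}(i) is a conical version of the logarithmic spiral map. The two families of spirals in the proof of Lemma~\ref{lem:rotation} are those of Michell's optimal truss \cite{michell}.

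\section{Supplementary material to Section~\ref{sec:upper}}\label{app:upper}

We use three standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item Let $\tau\in(0,1)$ and let $F$ be a fixed subspace of dimension at most $c\tau^2m$. Then $\|P_F(A^\top A-I)P_F\|\le\tau$, except with probability $2e^{-c\tau^2m}$ \cite[Section~4.6]{versh}.
\item If $G:\R^d\to\R^j$ is $L$-Lipschitz and $g\sim N(0,I_d)$, then $\Pr(\|G(g)-\mathbb EG(g)\|>L(\sqrt j+s))\le e^{-s^2/2}$ for $s\ge0$. This follows from the Gaussian Poincar\'e inequality in each coordinate and Gaussian concentration \cite{blm}.
\item If $u$ is uniform on the unit sphere of $\R^n$ and $\dim F=j$, then $\Pr(\|P_Fu\|>\sqrt{j/n}+s)\le e^{-ns^2/2}$ for $s\ge0$. Indeed, \cite[Lemma~2.2]{dg} gives $\Pr(\|P_Fu\|^2\ge\beta j/n)\le e^{j(1-\beta+\log\beta)/2}$ for $\beta>1$, and $\log\beta\le2(\sqrt\beta-1)$.
\end{enumerate}

\subsection{Proof of the contraction bound}

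\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
The matrix $P:=I-A^\dagger A$ projects onto a uniformly random subspace of dimension $d-m$. The map $\psi\circ\Pi\circ\varphi$ is $\kappa$-Lipschitz and fixes $x^*$, so
\[
\|x^{(j+1)}-x^*\|\le\kappa\|P(x^{(j)}-x^*)\|.
\]
Consider the unit vectors $(x-x^*)/\|x-x^*\|$ with $x\in\M$ and $\delta/\kappa\le\|x-x^*\|\le1$. Covering each dyadic shell in latent coordinates gives a $\tau/2$-net of this set with at most $(C\kappa/\tau)^k\log_2(2\kappa/\delta)$ points. Note that $\kappa<1/\tau$.

By (G3) and a union bound, with the stated probability $\|Ph\|\le\sqrt{1-m/d}+\tau/2$ on the net. Then $\|Ph\|\le q/\kappa$ on the whole set. So an error in $[\delta/\kappa,1]$ shrinks by the factor $q$, while an error below $\delta/\kappa$ is followed by one below $\delta$. The claim follows by induction.
\end{proof}

\subsection{Proof of the rotation bound}

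\begin{lemma}\label{lem:affine}
Let $\eps\le1$, and let $\chi$ be a bijection of $\R^d$ such that $\chi$ and $\chi^{-1}$ are $e^{\eps/2}$-Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item If $\chi(0)=0$, then $|\ip{\chi(x)}{\chi(y)}-\ip xy|\le C\eps(\|x\|^2+\|y\|^2)$.
\item If the points $x_i$ lie in a ball of radius $r$, $\sum a_i=0$ and $\sum a_ix_i=0$, then $\|\sum a_i\chi(x_i)\|\le C\eps r\sum|a_i|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by polarization. For (ii), translate so that the ball is centred at $0$ and $\chi(0)=0$. For any $y$ of norm $r$, part (i) gives $\ip{\chi(x_i)}y=\ip{x_i}{\chi^{-1}(y)}+O(\eps r^2)$. Sum with weights $a_i$ and maximize over $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
By symmetry, let $\chi=\psi$. Lemma~\ref{lem:affine}(ii) lets us replace $p$ by $q$ at a cost of $O(\eps)$ in the angle, and it also settles the case $t\ge1$. After translating and scaling, we must show that
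\[
\angle(\psi(e^{-T}v),\psi(v))\le\eps T+C\eps\qquad\text{when }\psi(0)=0,\ \|v\|=1,\ 0<T\le2/\eps .
\]
We use the logarithmic radius $s$ and denote derivatives in $s$ by a dot.

\emph{Step 1: moving frames.}
Call a function of $s$ \emph{slow} if it is $C^1$ with derivative $O(\eps)$. A continuous function that oscillates by $O(\eps)$ on unit intervals is within $O(\eps)$ of a slow one, namely its moving average over unit intervals. If its domain is an interval, we first extend it by constants.

By Lemma~\ref{lem:affine}(ii), this applies to $e^{-s}\psi(e^sv)$, whose norm is $1+O(\eps)$. Normalizing gives a slow unit vector
\[
w(s)=e^{-s}\psi(e^sv)+O(\eps).
\]
Put $\Theta:=\min\{\angle(w(-T),w(0)),5/2\}$. It suffices to prove $\Theta\le\eps T+C\eps$, because the right side is less than $5/2$ for small $\eps$.

On a great circle through $w(0)$ and $w(-T)$, let $o$ be the point at angle $1/4$ from $w(0)$ on the side away from $w(-T)$. The angle $\theta(s):=\angle(o,w(s))$ satisfies $\theta(0)=1/4$ and $\theta(-T)\ge1/4+\Theta$. Hence there is an interval $I\subset[-T,0]$ on which $1/4\le\theta\le1/4+\Theta$, and at whose endpoints $\theta$ takes these two extreme values. We will show that
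\begin{equation}\label{eq:goal}
\Theta\le\eps|I|+C\eps .
\end{equation}
Since $w$ is slow, we may assume $|I|\ge1$. Note that $\eps^2|I|\le2\eps$.

On $I$, the function $\sin\theta$ is bounded below. So $w_1:=\pm(w\cos\theta-o)/\sin\theta$ is a slow unit vector orthogonal to $w$, and $\beta:=\ip{\dot w}{w_1}=\pm\dot\theta$. Choose the sign so that $\int_I\beta=\Theta$.

By Lemma~\ref{lem:affine}, the vector $e^{-s}\varphi(e^sw_1(s))$ oscillates by $O(\eps)$ on unit intervals, has norm $1+O(\eps)$, and has inner product $O(\eps)$ with $v$. Averaging, projecting onto $v^\perp$ and normalizing gives a slow unit vector $v_1(s)\perp v$ within $O(\eps)$ of it.

Define real-linear isometries $S_s,R_s:\mathbb C\to\R^d$ by $S_s1=v$, $S_si=v_1$, $R_s1=w$ and $R_si=w_1$. They are slow. The operators $S_s^\top\dot S_s$ and $R_s^\top\dot R_s$ are skew, so
\begin{equation}\label{eq:frames}
S_s^\top\dot S_s=0,\qquad R_s^\top\dot R_s=i\beta .
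\end{equation}
For $\zeta=e^{s+i\phi}$ with $s\in I$, put
\[
X:=S_s\zeta,\qquad Y:=R_s\zeta,\qquad U:=\psi(X)-Y,\qquad W:=\varphi(Y)-X .
\]
Lemma~\ref{lem:affine}(ii), applied to $0$, $e^sv$, $e^sv_1$ and $X$, gives $\|U\|=O(\eps e^s)$. Since $W=\varphi(Y)-\varphi(\psi(X))$, we also have $\|W\|=(1+O(\eps))\|U\|$. Define
\[
B_1(s,\phi):=e^{-2s}\ip UY,\qquad B_2(s,\phi):=e^{-2s}\ip WX .
\]
Both are $O(\eps)$. Write $\bar B_j:=\frac1{2\pi}\int_0^{2\pi}\!\int_IB_j\,ds\,d\phi$.

\emph{Step 2: two families of spirals.}
Follow the spiral $\zeta=e^{(1+i)s+i\phi_0}$ and put $Z:=\frac12e^{-2s}R_s((1+i)\zeta)$. By \eqref{eq:frames} and $(1+i)(-1+i)=-2$,
\[
\|\dot X\|\,\|Z\|=1+O(\eps^2),\qquad\ip{\dot Y}Z=1+\beta/2,\qquad\dot Z=-e^{-2s}Y+O(\eps e^{-s}).
\]
Since $Y+U=\psi(X)$, we have $\|\dot Y+\dot U\|\le e^{\eps/2}\|\dot X\|$. Pairing with $Z$ gives
\[
\beta/2+\ip{\dot U}Z\le\eps/2+O(\eps^2).
\]
Integration by parts along the spiral gives $\int_I\ip{\dot U}Z=\int_IB_1+O(\eps)$. Averaging over $\phi_0$, we obtain
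\begin{equation}\label{eq:sp1}
\Theta/2+\bar B_1\le\eps|I|/2+O(\eps).
\end{equation}

Next, follow $\zeta=e^{(1-i)s+i\phi_0}$ and put $Z:=\frac12e^{-2s}S_s((1-i)\zeta)$. Now
\[
\|\dot Y\|\,\|Z\|=1-\beta/2+O(\eps^2),\qquad\ip{\dot X}Z=1,\qquad\dot Z=-e^{-2s}X+O(\eps e^{-s}).
\]
The same argument, applied to $X+W=\varphi(Y)$, yields
\begin{equation}\label{eq:sp2}
\Theta/2+\bar B_2\le\eps|I|/2+O(\eps).
\end{equation}

\emph{Step 3: the radial terms cancel.}
Fix $\phi$. For $s,s+\eps\in I$, let a superscript $+$ denote evaluation at $s+\eps$. Because the frames are slow,
\[
\psi(X)-Y^+=U-\eps Y+O(\eps^2e^s),\qquad\varphi(Y^+)-X=W^++\eps X^++O(\eps^2e^s).
\]
Both vectors have norm $O(\eps e^s)$, and by the Lipschitz bounds their norms agree up to a factor $1+O(\eps)$. So their squared norms differ by $O(\eps^3e^{2s})$. Put $E(s):=e^{-2s}\|U\|^2=O(\eps^2)$. Expanding the squares and using $\|W^+\|=(1+O(\eps))\|U^+\|$ gives
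\[
B_1(s,\phi)+B_2(s+\eps,\phi)=\frac{E(s)-E(s+\eps)}{2\eps}+O(\eps^2).
\]
Integrate in $s$. The first term on the right telescopes to $O(\eps^2)$, and the omitted end intervals of length $\eps$ contribute $O(\eps^2)$. Hence $\bar B_1+\bar B_2=O(\eps^2|I|)=O(\eps)$. Adding \eqref{eq:sp1} and \eqref{eq:sp2} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of global linear convergence}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first choose $c_1$ small and then $C_1$ large. The constants in $O(\cdot)$ depend on neither. In particular, we may assume $\kappa\le1.1$.

For $\sqrt{\rho_\alpha}\le t\le20$ and $\|q-p\|\le20\|h\|$, the angle in Lemma~\ref{lem:rotation} is at most $(\pi-\alpha)/2+C\eps\le\pi/2-\alpha/4$. Therefore, for $\chi\in\{\varphi,\psi\}$,
\begin{equation}\label{eq:corr}
\Bigl\langle\frac{\chi(q+th)-\chi(q)}t,\ \chi(p+h)-\chi(p)\Bigr\rangle\ge\frac{\sin(\alpha/4)}\kappa\|h\|^2\ge\frac\alpha6\|h\|^2 .
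\end{equation}

Let $r$ range over the scales $2,1,\frac12,\dots$ that exceed $\delta/2$. At each of them, $\|x^\natural-x^*\|+\|e\|\le2\tau r$. Put $\mathcal N_r:=\{z\in\Lambda_r:\|z-z^*\|\le3r\}$. Comparing volumes gives $|\mathcal N_r|\le(C/\tau)^k$.

For each pair $(r,z)$ with $z\in\mathcal N_r$, Steps 1--3 exclude a set of matrices of probability at most $Ce^{-c\tau^2m}$. By the assumption on $m$, the union of these sets has probability at most $e^{-c\alpha^4m}$. We write $x:=\psi(z)$ and $\ell:=\|z^*-z\|$.

\emph{Step 1: residuals.}
By (G1) for the line spanned by $x^\natural-x$,
\begin{equation}\label{eq:res}
\|A\psi(z)-b\|=\ell+O((\eps+\tau)r)\qquad\text{for }z\in\mathcal N_r .
\end{equation}

In Steps 2 and 3 we assume $r/5\le\ell\le r$. Call $\xi$ \emph{good} if $\xi=\xi_0+O(\tau r)$ for some $\xi_0$ with
\begin{equation}\label{eq:good}
\|\xi_0\|\le\kappa\ell,\qquad\ip{\xi_0}{z^*-z}\ge\alpha\ell^2/12 .
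\end{equation}
For small $c_1$, a good direction satisfies $\ip{\xi/\|\xi\|}{z^*-z}\ge\alpha\ell/26\ge ar$.

\emph{Step 2: the direction \eqref{eq:S} is good when $m\ge\rho_\alpha d$.}
Let $h:=x^*-x$, so that $\|h\|\ge r/6$. Let $n$ be the unit vector along $x^\natural-x$, and condition on $An$. By (G1) we may assume $|\|An\|^2-1|\le\tau$. The vector $y:=b-Ax$ is now fixed, and $\sigma:=\|y\|/\sqrt m\le2r/\sqrt m$.

The restriction of $A$ to $n^\perp$ is independent of $An$. After enlarging the probability space, there is thus a standard Gaussian vector $g\in\R^d$ with
\[
-\nabla f(x)=A^\top y=\ip{An}y\,n+\sigma(g-\ip gn\,n).
\]
Except with probability $2e^{-\tau^2m/2}$, we have $|\ip gn|\le\tau\sqrt m$, and then $-\nabla f(x)=h+\sigma g+O(\tau r)$. Consequently,
\[
\xi=\tfrac12\bigl(G_+(g)-G_-(-g)\bigr)+O(\tau r),\qquad G_\pm(g):=t^{-1}\Pi\varphi(x\pm th+t\sigma g).
\]
The maps $G_\pm$ are $2\sigma$-Lipschitz and take values in a space of dimension $k\le\tau^2m$. Moreover, $g$ and $-g$ have the same law. By (G2) with $s=\tau\sqrt m$, we get $\xi=\xi_0+O(\tau r)$, where
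\[
\xi_0:=\mathbb E_g\,\Pi\,\frac{\varphi(q+2th)-\varphi(q)}{2t},\qquad q:=x-th+t\sigma g .
\]
The vector inside the expectation has norm at most $\kappa\ell$.

Since $m\ge\rho_\alpha d$, we have $t\sigma\le2r/\sqrt d$. So $\|q-x\|\le\|h\|+3r\le20\|h\|$ whenever $\|g\|\le\frac32\sqrt d$. This fails with probability at most $e^{-d/8}\le\tau$. We apply \eqref{eq:corr} with $\chi=\varphi$, noting that $\varphi(x+h)-\varphi(x)=z^*-z\in V$. It gives
\[
\ip{\xi_0}{z^*-z}\ge(1-\tau)\frac\alpha6\|h\|^2-\tau\kappa\ell^2\ge\frac{\alpha\ell^2}{12},
\]
which is \eqref{eq:good}.

\emph{Step 3: the direction \eqref{eq:T} is good with probability at least $c\alpha e^{-\rho_\alpha k/2}$.}
Put
\[
J_g:=D\psi(z+rg/\sqrt k),\qquad\xi_0(g):=\Pi J_g^\top(x^*-x).
\]
Then $\|\xi_0(g)\|\le\kappa\ell$. Let $\mathcal G$ be the set of $g$ for which \eqref{eq:good} holds. This set does not depend on $A$.

Write $g=g'+g_1(z^*-z)/\ell$ with $g'\perp z^*-z$. By Markov's inequality, $\|g'\|\le2\sqrt k$ with probability at least $3/4$. Fix such a $g'$, and put
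\[
q:=z+rg'/\sqrt k,\qquad L:=\max\{1,\sqrt{\rho_\alpha k}\},\qquad t':=rL/(\ell\sqrt k).
\]
Then $\|q-z\|\le10\ell$ and $\sqrt{\rho_\alpha}\le t'\le5$. By the fundamental theorem of calculus and \eqref{eq:corr},
\[
\frac1L\int_0^L\ip{\xi_0(g)}{z^*-z}\,dg_1=\Bigl\langle\frac{\psi(q+t'(z^*-z))-\psi(q)}{t'},\ x^*-x\Bigr\rangle\ge\frac{\alpha\ell^2}6 .
\]
The integrand is at most $2\ell^2$, so \eqref{eq:good} holds on at least a fraction $\alpha/24$ of $[0,L]$. Hence $\Pr(\mathcal G)\ge c\alpha e^{-L^2/2}\ge c'\alpha e^{-\rho_\alpha k/2}$.

For fixed $g$, apply (G1) to the subspace $J_gV+\R(x^\natural-x)$. Except with probability $2e^{-c\tau^2m}$ over $A$,
\[
\xi=\Pi J_g^\top A^\top\bigl(A(x^\natural-x)+e\bigr)=\xi_0(g)+O(\tau r).
\]
By Fubini's theorem and Markov's inequality, outside a set of matrices of probability $4e^{-c\tau^2m}$, this estimate holds on at least half of $\mathcal G$ in Gaussian measure.

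\emph{Step 4: the iteration.}
Fix a matrix $A$ outside the excluded sets. We claim that $z\in\Lambda_r$ and $\ell\le r$ throughout. This holds initially. If the residual is below $r/4$, then \eqref{eq:res} gives $\ell\le r/2$. Since $\Lambda_r\subset\Lambda_{r/2}$, halving $r$ preserves the claim.

Otherwise \eqref{eq:res} gives $\ell\ge r/5$. Rounding moves a point by at most $\tau r$, so $\|p\|^2\le2r^2$ and $z\pm p\in\mathcal N_r$. By \eqref{eq:res},
\[
\bigl|f(\psi(z-p))-f(\psi(z+p))-2\ip p{z^*-z}\bigr|\le C(\eps+\tau)r^2\le ar^2/2 .
\]
A good direction has $\ip p{z^*-z}\ge(a-\tau)r^2$ and therefore passes the test. Conversely, any direction that passes has $\ip p{z^*-z}\ge ar^2/4$. The update then decreases $\ell^2$ by at least
\[
\frac{a^2r^2}{16}-\frac{a^2r^2}{32}-3\tau r^2\ge\frac{a^2r^2}{64}.
\]
This proves the claim, and shows that at most $64/a^2$ updates occur at each scale.

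There are at most $\log_2(8/\delta)$ scales, and each pass through the loop costs $O(1)$ queries. Steps 2 and 3 now give the counts in (i) and (ii). At termination, $\|\hat x-x^*\|\le\sqrt\kappa\,r\le\delta$.
\end{proof}

\section{Supplementary material to Section~\ref{sec:lower}}\label{app:lower}

\subsection{Construction of the hidden bends}

\begin{proof}[Proof of Proposition~\ref{prop:bend}]
\emph{Case (i).}
Let $E:=\operatorname{span}\{u,v\}$, and define $J$ by $Jv=u$, $Ju=-v$ and $J=0$ on $E^\perp$. Let $S>0$ solve $\cosh S=1/\eta$, so that $\gamma S>\pi/2$. We can then choose $s_0>0$ and a smooth function $\vartheta$ with $\vartheta=\pi/2$ on $[0,s_0]$, $\vartheta=0$ on $[S,\infty]$, and $|\vartheta'|\le\gamma$. Put
\[
\sigma(x):=\arsinh\frac{\sqrt{\|P_{E^\perp}x\|^2+s_0^2}}{\|P_Ex\|},\qquad\theta:=\vartheta\circ\sigma,\qquad\psi_{u,v}(x):=e^{\theta(x)J}x .
\]
The function $\theta$ vanishes near $E^\perp$, so it is smooth. It is invariant under rotations of $E$. Hence $\psi_{u,v}$ has the smooth inverse $x\mapsto e^{-\theta(x)J}x$, and $\nabla\theta\perp Jx$.

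The gradient of $(r_1,r_2)\mapsto\arsinh(r_2/r_1)$ has norm $1/r_1$. It follows that $\|Jx\|\,\|\nabla\theta\|\le\gamma$. So
\[
D\psi_{u,v}=e^{\theta J}\bigl(I+Jx\,\nabla\theta^\top\bigr)
\]
is a rotation composed with a shear of size at most $\gamma$. The extreme singular values of such a shear are $L$ and $1/L$, where $L-1/L$ is its size. They therefore lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and both $\psi_{u,v}$ and its inverse are $\sqrt\kappa$-Lipschitz.

We have $\sigma(v)\le s_0$, so $\psi_{u,v}(v)=u$. On $\mathcal C_{u,v}$ we have $\|P_Ex\|\le\eta\|x\|$, and hence
\[
\cosh^2\sigma(x)=\frac{\|x\|^2+s_0^2}{\|P_Ex\|^2}>\eta^{-2}.
\]
The cone thus lies in the open set $\{\sigma>S\}$, on which $\psi_{u,v}$ is the identity. This set also contains the ball of radius $\eta s_0$ around the origin, as used in Remark~\ref{rem:PL}.

\emph{Case (ii).}
Put $s:=\sqrt{1-\eta^2}$. Write $x=y+tv$ with $y\perp v$, and let $\lambda(y):=\sqrt{1+\|y\|^2}$. Fix three smooth cut-offs:
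\begin{itemize}
\item $K_1$ equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$, with $0\le K_1'\le4$;
\item $K_2$ is nondecreasing, with $K_2(t)=t$ on $[-1,1]$ and $K_2(t)=\pm2$ for $\pm t\ge2$;
\item $K_3$ is a radial bump with $K_3(0)=1$, supported in the ball of radius $1/2$.
\end{itemize}
Define $\psi_{u,v}:=\psi_2\circ\psi_1$, where
\begin{align*}
\psi_1(x)&:=x+K_1\bigl(t-\lambda(y)/8\bigr)u,&
\psi_2(x)&:=y+H(y,t)v,\\
H(y,t)&:=H_0(y,t)-H_0(u,1)K_3\Bigl(\frac{y-u}s\Bigr),&
H_0(y,t)&:=st+(1-s)s\lambda(y)K_2\Bigl(\frac t{s\lambda(y)}\Bigr).
\end{align*}

The map $\psi_1$ changes only the $u$-coordinate. The new coordinate has bounded gradient and slope at least $1/2$ in the direction $u$. So $\psi_1$ is a diffeomorphism, and it and its inverse are $C$-Lipschitz.

The map $\psi_2$ changes only the $v$-coordinate, and $s\le\partial_tH\le C$. Since $K_2(t)-tK_2'(t)$ is bounded and $|H_0(u,1)|\le4s$, we have $\|\nabla_yH\|\le C$. So $\psi_2$ is a $C$-Lipschitz diffeomorphism with a $(C/s)$-Lipschitz inverse. The total distortion is at most $C/s$, which is at most $\kappa$ for a suitable $C_2$.

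By construction, $\psi_1(v)=u+v$ and $\psi_2(u+v)=u$. On $\mathcal C_{u,v}$ we have $|t|\le2\eta_0\|y\|<s\lambda(y)/8$, and \eqref{eq:far} gives $\|y-u\|\ge s$. Both maps are therefore the identity near the cone.

In both cases, points move only in directions from $\operatorname{span}\{u,v\}$. Hence $\psi_{u,v}(V)\subset V+\R u$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound is trivial unless $k>2$ and $m+2<d-k$. Draw $v$ and $u$ independently and uniformly from the unit spheres of $V$ and $V^\perp$. Use the instance $\psi=\psi_{u,v}$, $x^*=u$, so that $b=Au$. By averaging, it suffices to bound the success probability on this random instance with the algorithm's coins fixed.

Simulate the algorithm on $(A,b)$, answering each query as if $\psi$ were the identity. The simulation produces at most $Q$ lines and an output, through which we pass one more line. All these lines are functions of $(A,b)$. If they all lie in $\mathcal C_{u,v}$, then the true run agrees with the simulation, and it fails by \eqref{eq:far}. It remains to bound the probability that one such line $L$ leaves the cone.

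The set $\Pi L$ lies in a two-dimensional subspace $F\subset V$ that is independent of $v$. The first cone condition holds on $L$ if $\|P_Fv\|\le\eta_0$. By (G3), this fails with probability at most $e^{-\frac12(\eta_0\sqrt k-\sqrt2)_+^2}$.

Let $K:=V^\perp\cap\ker A$, and let $K'$ be its orthogonal complement in $V^\perp$. Almost surely $\dim K'=m$. The set $\Pi^\perp L$ lies in $K'\oplus F'$, for a two-dimensional subspace $F'\subset K$ determined by $(A,b)$.

Given $A$, knowing $b$ is equivalent to knowing $P_{K'}u$, and the conditional law of $P_Ku$ is rotation invariant in $K$. So $\|P_{K'\oplus F'}u\|$ has the same law as the norm of the projection of $u$ onto a fixed subspace of $V^\perp$ of dimension $m+2$. The second cone condition holds on $L$ if this norm is at most $\eta$. By (G3), this fails with probability at most $e^{-\frac12(\eta\sqrt{d-k}-\sqrt{m+2})_+^2}$.

A union bound over the $Q+1$ lines completes the proof.
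\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We use two known results. First, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of any Boolean formula that has exactly one \cite{vv}. Second, given $N$ points in $\mathbb F_q^2$, one can list in time polynomial in $N$ and $q$ all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nN}$ of the points \cite{gs}.

Decreasing $\eta$ slightly, and adjusting $\eta_0$ accordingly, preserves the hypotheses. So we may take the constants in Proposition~\ref{prop:bend} to be computable in polynomial time. The same holds for the cut-offs, which can be assembled from finitely many copies of the standard smooth step. Given $u$ and $v$, we can then evaluate $\psi_{u,v}$, its inverse and their Jacobians in polynomial time, using bisection for the inverse in case (ii). Fix a rational $\mu$ with $0<\mu\le\min\{\eta_0,(\eta-\sqrt\rho)/2\}$.

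\emph{Step 1: a code.}
Consider a formula in $n$ variables with a unique satisfying assignment $\omega^*$. By adding variables with forced values, we may assume that $n$ is large and that the formula has length polynomial in $n$. Choose a prime $q=O_\mu(n)$ with $q>2^{18}\mu^{-6}n$, and set $k:=q^2$. Index the coordinates of $V$ by $\mathbb F_q^2$. View $\omega\in\{0,1\}^n$ as the coefficient vector of a polynomial. Let the unit vector $v_\omega\in V$ be $q^{-1/2}$ times the indicator of its graph.

Given a rational $y\in V$ with $\|y\|\le2$, we can compute in polynomial time a list that contains every $\omega$ with $|\ip y{v_\omega}|\ge\mu/2$. To see this, let $\Sigma$ be the set of coordinates with $|y_i|\ge\mu/(4\sqrt q)$. Then $|\Sigma|\le64q/\mu^2$. The remaining coordinates contribute at most $\mu/4$ to the inner product. By the Cauchy--Schwarz inequality, the graph of $\omega$ meets $\Sigma$ in at least $\mu^2q/64>\sqrt{n|\Sigma|}$ points, so \cite{gs} applies.

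\emph{Step 2: the measurements.}
Draw a Gaussian matrix $A$ and an independent uniform unit vector $u'\in V^\perp$, and set $b:=Au'$. With $K$ and $K'$ as in the previous proof, draw a uniformly random linear isometry $\Gamma:V\to K$. Put
\[
u_\omega:=P_{K'}u'+\|P_Ku'\|\,\Gamma v_\omega .
\]
For every fixed $\omega$, we have $Au_\omega=b$, and $(A,u_\omega)$ has the same law as $(A,u')$. All these objects come from Gaussian matrices that are polynomially well conditioned with probability $1-o(1)$. Their digits can therefore be generated on demand in polynomial time.

By (G3), $\|P_{K'}u'\|\le\eta-\mu$ with probability $1-o(1)$. On this event, any $x\notin\mathcal C_{u_\omega,v_\omega}$ satisfies
\[
|\ip{\Pi x}{v_\omega}|>\mu\|\Pi x\|\qquad\text{or}\qquad|\ip{\Gamma^\top x}{v_\omega}|>\mu\|\Pi^\perp x\| .
\]
Apply Step 1 to $\mu/2$-accurate approximations of $\Pi x/\|\Pi x\|$ and $\Gamma^\top x/\|\Pi^\perp x\|$, omitting a vector if its denominator vanishes. The combined list $\mathcal L(x)$ contains every $\omega$ with $x\notin\mathcal C_{u_\omega,v_\omega}$.

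\emph{Step 3: the program.}
On input $x$, the program searches $\mathcal L(x)$ for a satisfying assignment $\omega$. If it finds one, it evaluates $\psi_{u_\omega,v_\omega}$, its inverse and their Jacobians at $x$. Otherwise it answers as the identity map would. It can be written without knowing $\omega^*$.

By Step 2, this is a correct program for the instance $\psi=\psi_{u_{\omega^*},v_{\omega^*}}$, $x^*=u_{\omega^*}$. That instance is independent of $A$, and $b=Ax^*$. With probability at least $4/9-o(1)$, the assumed algorithm returns $\hat x$ with $\|\hat x-u_{\omega^*}\|<\sqrt{1-\eta^2}$. By \eqref{eq:far}, such a point lies outside the cone. Hence $\omega^*\in\mathcal L(\hat x)$, and we find it in polynomial time.
\end{proof}

\subsection{Proofs of the implications}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\eta,\eta_0)$ be admissible and $\rho<\eta^2$. For $k=\lceil\sqrt d\,\rceil$ and polynomial $Q$, the bound in Theorem~\ref{thm:lower} tends to zero, so $\rho$ is not feasible. The two cases of Proposition~\ref{prop:bend} give
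\[
\rho^*\ge\sech^2(\pi/(2\gamma))\ge e^{-\pi/\eps}\qquad\text{and}\qquad\rho^*\ge1-C_2\kappa^{-2}.
\]

Proposition~\ref{prop:contraction}, with $\delta=1/d$ and a small fixed $\tau$, shows that every $\rho>1-\kappa^{-2}$ is feasible.

If $\eps\le1/C_1$, apply Theorem~\ref{thm:upper}(i) with $\alpha=C_1\eps$ and $\delta=1/d$. It shows that $e^{C_1}e^{-\pi/\eps}$ is feasible. If $\eps>1/C_1$, then $\rho^*\le1\le e^{\pi C_1}e^{-\pi/\eps}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
(i) Take $\alpha:=\min\{1,(\pi-\lambda)/2\}$. Then $\eps\to0$, and eventually $\rho_\alpha\le1/D$. So $m\ge\rho_\alpha d$ or $\rho_\alpha k\le1$, and the corresponding part of Theorem~\ref{thm:upper} applies.

(ii) Choose $\sigma'\in(\sigma,1-\pi/\lambda)$ and put $\eta^2=\eta_0^2:=D^{\sigma'-1}\to0$. Eventually $\eta^2\le e^{-\pi/\eps}$, so the pair is admissible. Moreover, $\eta_0^2k\ge k^{\sigma'}$ and $\eta^2(d-k)\ge D^{\sigma'}m/2$. The bound in Theorem~\ref{thm:lower} is therefore at most $(Q+1)\exp(-ck^{\sigma'})$, which tends to zero.

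(iii) Apply Theorem~\ref{thm:lower} with $\eta^2=\eta_0^2=e^{-\pi/\eps}$. Since $\eta\sqrt{d-k}-\sqrt{m+2}\ge c\sqrt m$ and $m/k\to\infty$, we get $\log Q\ge(\frac12-o(1))e^{-\pi/\eps}k$. Theorem~\ref{thm:upper}(ii) with $\alpha=C_1\eps$, together with Markov's inequality, gives $\log Q\le\frac12e^{C_1}e^{-\pi/\eps}k+O_\kappa(1)$.
\end{proof}

\end{document}
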